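# The Sharp Dimension Threshold for Root-n Estimation of Average Regression Functionals

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies series estimation of a continuous linear functional of a regression function when the Gram matrix of the basis is unknown. Suppose the envelope $\xi_k$ of the basis satisfies $\xi_k^2\log n/n\le c$, and the nuisance functions are approximated by the principal components with eigenvalue at least one. For $c<\pi^2$, we construct a weighting estimator that is $\sqrt n$ normal under a product condition on the approximation errors, even when the sample Gram matrix is singular. For $c>\pi^2$, we show that the minimax exponent is $\frac2\pi\int_0^{\pi/\sqrt c}\sqrt{1-v^2}\,dv<\frac12$. The constant $\pi^2$ is therefore optimal among all estimators. The upper bounds use a stability condition that holds for splines. Our estimator averages sequential least squares fits over complex step sizes.

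## 1 Introduction

Average treatment effects and means of partly missing outcomes are linear functionals of a regression function. A series estimator of such a functional needs many basis functions to make its approximation bias small. It is then natural to ask how large the basis can be before $\sqrt n$ inference becomes impossible. Let $k$ be the number of basis functions, $\xi_k$ their envelope and $G$ their Gram matrix.

One line of work analyzes plug-in and balancing estimators. Theorem 4.1 of Qiu (2020), our starting point, derives the limit distribution of a balancing estimator when $\xi_k^2\log k/n\le1$. Besides a product condition on the two approximation errors, it imposes a model complexity condition and a lower bound on the eigenvalues of the sample Gram matrix. That bound is verified when $G=I$ and $\xi_k^2\log(2k)/n$ has a limit below about 0.38. Han and Ding (2026) obtain efficiency of least squares imputation under the product condition when $\xi_k^2k\log k/n\to0$. Newey and Robins (2018) reduce the remainder by cross fitting.

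A second line removes the bias caused by inverting an estimated Gram matrix. The higher order estimators of Liu et al. (2017) and Liu et al. (2026) are $\sqrt n$ normal when $\xi_k^2\lesssim k\lesssim n/\log^3n$. For projection parameters under moment conditions, Agrawalla et al. (2025) allow $k^{1+\delta}\lesssim n$, and Chang and Kuchibhotla (2026) allow $k\log^2n=o(n)$. To our knowledge, the point at which $\sqrt n$ estimation fails under an envelope condition has not been located.

This paper locates it, including the constant. Let $\xi_k^2\log n/n\le c$, and measure approximation errors from the principal components of $G$ with eigenvalue at least one. If $G\succeq I$, these span the whole series space.

For $c<\pi^2$, Theorem 4.1 gives $\sqrt n$ normality with no complexity condition and no condition on the sample Gram matrix. In comparison, the estimator of Qiu (2020) can fail to be $\sqrt n$ consistent for any $c>2$. For $c>\pi^2$, Theorems 5.1 and 5.2 show that the best possible exponent of convergence is

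$$\rho(c):=\frac2\pi\int_0^{\pi/\sqrt c}\sqrt{1-v^2}\,dv<\frac12. \tag{1.1}$$

In the smaller model with $G\succeq I$, the exponent is still exactly $\rho(c)$ for $c\ge\pi^2+4$. For that model we place the $\sqrt n$ threshold between $\pi^2\approx9.87$ and $11.7$, but do not determine it.

Our estimator builds on the recursion of Widrow and Hoff (1960). Its mean square contraction, and its decomposition into initial error and noise, are standard (Strohmer and Vershynin, 2009; Bach and Moulines, 2013). Extrapolation over real step sizes appears in Dieuleveut et al. (2020), and averaging over random orderings in Chang and Kuchibhotla (2026). The lower bound follows the mixture approach of Robins et al. (2009), Wu and Yang (2019) and Zeng et al. (2024). Polyanskiy and Wu (2019) use duality and complex analysis for related Poisson problems. The new ingredient is an explicit mixture of complex step sizes, together with a least favorable prior built from the same function.

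Section 2 describes the problem and Section 3 the estimator. Section 4 gives its limit distribution, and Section 5 treats $c>\pi^2$. Proofs are in the Appendices.

## 2 Framework

### 2.1 Set-up

We use the framework of Newey and Robins (2018) and Qiu (2020). The observations $W_i=(Y_i,X_i)$, $i\le n$, are iid, with a law that may depend on $n$. Let $\gamma_0(x):=\mathbb E[Y|X=x]$ and $e:=Y-\gamma_0(X)$. The target is

$$\theta_0:=\mathbb E[m(X,\gamma_0)],$$

where $m$ is known and linear in its second argument. The Riesz representer $\alpha_0$ satisfies $\mathbb E[m(X,\gamma)]=\mathbb E[\alpha_0(X)\gamma(X)]$ for all square integrable $\gamma$.

Let $p=(p_1,\dots,p_k)'$ be a known basis with span $\Theta_n$. Put $G:=\mathbb E[pp']$ and $\xi_k:=\sup_x\|p(x)\|$. The $L^2$ projections of $\gamma_0$ and $\alpha_0$ on $\Theta_n$ are $\gamma_n=p'\beta$ and $\alpha_n=p'a$, and $u:=\gamma_0-\gamma_n$. Define

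$$\Theta_n^+:=\operatorname{span}\{v'p:\ Gv=\lambda v\text{ for some }\lambda\ge1\}.$$

Let $\mathbf r_\gamma$ and $\mathbf r_\alpha$ be the $L^2$ distances of $\gamma_0$ and $\alpha_0$ from $\Theta_n^+$. The cutoff one is a normalization, since $p$ can be rescaled. When $G\succeq I$, these are the usual approximation errors.

We write $\mathbb E_n$ for the sample mean, $\|\cdot\|$ for Euclidean and spectral norms, and $\|\cdot\|_2,\|\cdot\|_\infty$ for function norms. All bounds are for large $n$. The symbol $\epsilon$ denotes a positive constant that may change between lines.

### 2.2 A running example

**Example 2.1. Missing data with many strata.** Let $X=(J,T)$, where $J\in\{1,\dots,k\}$ is a stratum and $T$ indicates response. We observe $Y=TY^*$, with $Y^*$ independent of $T$ given $J$. Then $\theta_0=\mathbb E Y^*$ corresponds to $m(X,\gamma)=\gamma(J,1)$ and $\alpha_0=T/\mathbb P(T=1|J)$. Take

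$$p_j(X)=\sqrt K\,T\,1\{J=j\},\qquad K:=cn/\log n.$$

Then $\xi_k^2=K$, and $G$ is diagonal with entries $K\,\mathbb P(J=j,T=1)$.

To see the difficulty, take $k=\lfloor K/2\rfloor$ equally likely strata with $\mathbb P(J=j,T=1)=1/K$, so that $G=I$. The number of strata without respondents has mean $n^{1-1/c+o(1)}$, and its variance is at most its mean. The expected number of wholly empty strata is of smaller order. For $c>1$, the sample Gram matrix is therefore singular with probability approaching one (wpa1).

Now let $Y^*$ equal one plus independent symmetric noise. For any penalty, the estimator of Qiu (2020) imputes zero in strata without respondents and weakly shrinks the other stratum means. Its conditional bias is thus at most $-n^{-1/c+o(1)}$ wpa1, and it is not $\sqrt n$ consistent for $c>2$.

## 3 Methodology with a bias reduction motivation

### 3.1 Sequential estimator in series space

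Set $K:=cn/\log n$, $N:=n-\lceil n/\log n\rceil$ and $\tau:=N/K=c^{-1}\log n+O(1)$. For $t\in\mathbb C$, run

$$b_0=0,\qquad b_i=b_{i-1}+\frac tK\,p(X_i)\{Y_i-p(X_i)'b_{i-1}\},\quad i\le N. \tag{3.1}$$

Evaluate the fit on the remaining observations:

$$H_t:=\bar M'b_N,\qquad \bar M:=\frac1{n-N}\sum_{i>N}M_i,\qquad M_i:=(m(X_i,p_j))_{j\le k}.$$

Let $\Pi$ average a statistic over all permutations of the sample. For a complex measure $\nu$ with $\int d\nu=1$, our estimator is

$$\hat\theta:=\Pi\int H_t\,\nu(dt). \tag{3.2}$$

It has the form $\mathbb E_n[wY]$, with weights that depend only on $X_1,\dots,X_n$. By independence, $\mathbb Eb_N=\{I-(I-tG/K)^N\}\beta$. Since $\mathbb EM_i=Ga$,

$$\mathbb E\hat\theta=a'G\{I-g(G)\}\beta,\qquad g(\lambda):=\int(1-t\lambda/K)^N\nu(dt). \tag{3.3}$$

We want $g=o(n^{-1/2})$ at eigenvalues $\lambda\ge1$. A single real step $t\le2$ gives $g(1)\approx n^{-t/c}$, which requires $c<4$. However, the recursion is stable on the whole disc $|1-t|\le1$, and complex steps permit cancellation. Choose

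$$(\kappa,\zeta_0,h):=\begin{cases}\left(\sqrt c,\ \frac{\pi+\sqrt c}4,\ \frac{\pi+\sqrt c}4\right),&c<\pi^2,\\[4pt] \left(\pi,\ \arcsin\frac\pi{\sqrt c},\ \frac\pi2\right),&c>\pi^2,\end{cases}\qquad \psi(\zeta):=\cot\zeta+\frac{\zeta}{\sin^2\zeta_0}.$$

With $\zeta=h+\mathrm iy$ and a normalizing constant $Z$, define $\nu$ by

$$\int f\,d\nu:=\frac1Z\int_{\mathbb R}f(\kappa/\zeta)\exp\{\kappa\tau\psi(\zeta)+(\zeta-\zeta_0)^2\}\,dy. \tag{3.4}$$

The proof of Lemma A.1 shows that $Z>0$. Conjugate symmetry makes $\hat\theta$ real.

### 3.2 Implementation

For one ordering of the sample, $H_t$ is a polynomial in $t$ of degree at most $N$. Its coefficients follow from (3.1) in $O(n^2k)$ operations, and the moments of $\nu$ do not depend on the data. The expansion (4.1) and the bound (5.1) below remain valid if $\Pi$ is replaced by an average over $\lceil\log^3n\rceil$ independent random permutations (Appendix B).

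## 4 Asymptotic properties of $\hat\theta$

### 4.1 General characterization

Fix a constant $C\ge1$.

**Assumption O.** $\|\alpha_0\|_2$, $\|\gamma_0\|_2$ and $\mathbb E[e^2|X]$ are at most $C$. Also $\mathbb E[m^2(X,\gamma)]\le C\|\gamma\|_2^2$ for $\gamma\in\Theta_n$ and for $\gamma=u$.

**Assumption L.** The eigenvalues of $G$ lie in $[1/C,C]$, and $\|u\|_\infty\le C$.

**Assumption M.** $\xi_k^2\log n/n\le c$.

**Assumption S.** For a sequence $1\le\Lambda_n=n^{o(1)}$ and every polynomial $q$ of degree at most $\log^2n$,

$$\|p'q(G)\beta\|_\infty\le\Lambda_n\max_{[1/C,C]}|q|.$$

Assumption S holds if $G=I$ and $\gamma_n$ is bounded. It also holds for local bases under Assumptions O, L and M. To see this, suppose that $\gamma_0$ is bounded, that $\sup_x\|p(x)\|_1\max_j\mathbb E|p_j|\lesssim1$, and that a polynomial in $G$ of degree $r\ge1$ has $O(r^d)$ nonzero entries per row. Normalized B-splines and piecewise polynomials on a regular grid in $[0,1]^d$ have the last two properties when the design density is bounded.

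In $\beta=G^{-1}\mathbb E[p\gamma_0]$, truncate the series $G^{-1}=C^{-1}\sum_j(I-G/C)^j$ at degree $\log^2n$. The error is smaller than every power of $n$. By Cauchy–Schwarz, the rows of $q(G)$ times the truncated series have $\ell_1$ norm $\lesssim\log^dn\max|q|$. Hence $\Lambda_n\lesssim\log^dn$.

Define

$$\phi_n:=m(X,\gamma_n)-\mathbb E[m(X,\gamma_n)]+\alpha_n(X)\{Y-\gamma_n(X)\},\qquad\sigma_n^2:=\mathbb E\phi_n^2.$$

**Theorem 4.1.** *Let Assumptions O, L and M hold, together with one of the following:*

*(a) $c<\pi^2$, Assumption S holds, and $\nu$ is given by (3.4);*

*(b) $c<1$, $G\succeq I$, and $\nu$ is the unit mass at $t=1$.*

*Then $\hat\theta-\theta_0=\mathbb E_n\phi_n+B_n+R_n$, where $B_n$ is nonrandom and*

$$|B_n|\lesssim\mathbf r_\alpha\mathbf r_\gamma+n^{-1/2-\epsilon},\qquad\mathbb ER_n^2\lesssim\frac1{n\log n}. \tag{4.1}$$

*The constants depend only on $c$, $C$ and the sequence $\Lambda_n$. Suppose also that*

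*(i) $\sqrt n\,\mathbf r_\alpha\mathbf r_\gamma\to0$ and $\mathbf r_\gamma\to0$;*

*(ii) $\mathbb E[|e|^3|X]\le C$, $m^2(X,\gamma_0)$ is uniformly integrable in $n$, and $\liminf\sigma_n>0$.*

*Then*

$$\sqrt n(\hat\theta-\theta_0)/\sigma_n\xrightarrow{d}N(0,1). \tag{4.2}$$

As in Qiu (2020), the representer may be misspecified: $\mathbf r_\alpha$ need not vanish. The complexity condition (ii) of that paper's Theorem 4.1 and its eigenvalue condition M(2) are both absent. Case (b) needs no stability assumption. After a rescaling of $p$, it covers every basis satisfying Assumption L with $\xi_k^2\log n/n\to0$.

*Remark 4.1.* The two sets of assumptions are not fully nested. We bound $\|u\|_\infty$, use $\log n$ in place of $\log k$, and impose Assumption S in case (a). Also, M(2) can hold for particular designs beyond our threshold, which is a worst case statement.

### 4.2 Efficiency, inference and balance

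Let $\phi:=m(X,\gamma_0)-\theta_0+\alpha_0(X)e$ be the efficient influence function. Let $\hat\theta_{(i)}$ be (3.2) computed without observation $i$, keeping $N$, $K$ and $\nu$ fixed. Write $\bar\theta$ for the mean of the $\hat\theta_{(i)}$.

**Corollary 4.1.** *Under all the conditions of Theorem 4.1,*

$$\hat\Omega:=(n-1)\sum_i(\hat\theta_{(i)}-\bar\theta)^2=\sigma_n^2+o_p(1).$$

*If also $\mathbf r_\alpha\to0$ and $\|\alpha_0u\|_2\to0$, then $\hat\theta-\theta_0=\mathbb E_n\phi+o_p(n^{-1/2})$.*

For splines with $k\asymp n/\log n$, the product condition holds whenever the two Hölder exponents sum to more than $d/2$. Efficiency on this range was obtained by Liu et al. (2017) with a different estimator.

In case (b), the weights also keep the property that motivates balancing estimators.

**Corollary 4.2.** *Under Assumptions O, L, M and case (b),*

$$\mathbb E\big\|\mathbb E_n[wp(X)-m(X,p)]\big\|^2\lesssim n^{-1-\epsilon},\qquad\mathbb E\,\mathbb E_n[(w-\alpha_n(X))^2]\lesssim1/\log n.$$

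Hence the maximum mean square remainder of Qiu (2020, equation (3.10)) is $o_p(1/n)$ for these weights when $\mathbf r_\alpha\to0$.

## 5 Optimal rates when $c>\pi^2$

**Theorem 5.1.** *Let Assumptions O, L, M and S hold with $c>\pi^2$, and let $\nu$ be given by (3.4). Then*

$$\{\mathbb E(\hat\theta-\theta_0)^2\}^{1/2}\lesssim\mathbf r_\alpha\mathbf r_\gamma+\Lambda_n\,n^{-\rho(c)}\log^{3/2}n. \tag{5.1}$$

For the converse, let $\mathcal P_n$ consist of the laws in Example 2.1 that satisfy Assumptions O, L, M and S with $\Lambda_n=1$, and for which

$$|Y|\le1,\qquad \mathbb P(T=1|J)\in[1/C,1-1/C],\qquad\mathbf r_\gamma=0,\qquad\mathbf r_\alpha^2\le C/\log n.$$

Let $\mathcal P_n^1$ be the subclass with $G\succeq I$, on which $\mathbf r_\alpha=0$ as well. Put

$$\rho_1(c):=\rho(c)+\frac{(\pi^2+4-c)_+^2}{32c}.$$

**Theorem 5.2.** *For every $c>\pi^2$ and $\eta>0$, there are $C<\infty$ and $k\asymp n/\log n$ such that*

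$$\liminf_{n\to\infty}\ \inf_{\check\theta}\ \sup_{\mathbb P\in\mathcal P_n}\mathbb P\big(|\check\theta-\theta_0|\ge n^{-\rho(c)-\eta}\big)\ge\tfrac12,$$

*where the infimum is over all estimators. If $\rho_1(c)<1/2$, the same holds with $(\mathcal P_n^1,\rho_1)$ in place of $(\mathcal P_n,\rho)$.*

Thus $\rho(c)$ is the supremum of the exponents attainable for every value of $C$. In particular, $\pi^2$ in Theorem 4.1(a) cannot be increased, even when the regression is correctly specified. For the model with $G\succeq I$, the function $\rho_1$ is decreasing, equals $\rho$ on $[\pi^2+4,\infty)$, and satisfies $\rho_1(11.7)<0.499$. This gives the statements made in the Introduction.

## A Basic lemmas

Write $|\nu|$ for the total variation measure of $\nu$ and $\|\nu\|$ for its mass. For $c>\pi^2$, evaluating (1.1) gives

$$\rho=\frac{\zeta_0+\sin\zeta_0\cos\zeta_0}{\pi},\qquad\pi\psi(\zeta_0)=c\rho. \tag{A.1}$$

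**Lemma A.1.** *For the measure (3.4), $\sup_{[0,C]}|g|\lesssim1$. Moreover:*

*(i) If $c<\pi^2$, then $\sup_{[1,C]}|g|\lesssim n^{-1/2-\epsilon}$ and $\|\nu\|\lesssim1$. For a constant $t_*>0$, $|\nu|\{\operatorname{Re}t<t_*\}\lesssim n^{-\epsilon}$.*

*(ii) If $c>\pi^2$, then $\sup_{[1,C]}|g|\lesssim n^{-\rho}\sqrt{\log n}$ and $\|\nu\|\lesssim n^{1/2-\rho}\sqrt{\log n}$.*

*Proof.* For $\lambda\ge0$, set

$$I(\lambda):=\int_{\mathbb R}\exp\{\kappa\tau(\psi(\zeta)-\lambda/\zeta)+(\zeta-\zeta_0)^2\}\,dy,\qquad\zeta=x+\mathrm iy.$$

The integrand is holomorphic for $0<x<\pi$, with Gaussian decay on closed substrips. So $I(\lambda)$ does not depend on $x\in(0,\pi)$. We have $Z=I(0)$ and $\tilde g(\lambda):=\int e^{-\tau t\lambda}\nu(dt)=I(\lambda)/Z$. We shall use

$$\operatorname{Re}\cot\zeta=\frac{\sin x\cos x}{\sin^2x+\sinh^2y}. \tag{A.2}$$

First take $x=\zeta_0$. By (A.2), $\operatorname{Re}\psi$ is strictly decreasing in $|y|$. Also $\psi'(\zeta_0)=0<\psi''(\zeta_0)$. Laplace's method gives

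$$Z\sim e^{\kappa\tau\psi(\zeta_0)}\{2\pi/(\kappa\tau\psi''(\zeta_0))\}^{1/2}.$$

The same equivalent holds for the integral of the modulus of the integrand of $I(0)$. Since $\operatorname{Re}(1/\zeta)>0$, it follows that $|\tilde g|\lesssim1$ on $[0,\infty)$.

If $c<\pi^2$, then $h=\zeta_0$. Hence $\|\nu\|\lesssim1$, and the set $|y|>1$ has mass $O(n^{-\epsilon})$. We may take $t_*=\kappa h/(h^2+1)$. If $c>\pi^2$, then $\kappa\tau\operatorname{Re}\psi=c\tau/2$ on the line $x=\pi/2$. Together with (A.1), this gives the bound on $\|\nu\|$.

Next let $\lambda\ge1$. For $0<x\le\pi/2$, (A.2) and $x\cos x\le\sin x$ imply

$$\operatorname{Re}\cot\zeta\le\frac{x}{x^2+y^2}=\operatorname{Re}\frac1\zeta.$$

Thus $\operatorname{Re}(\psi(\zeta)-\lambda/\zeta)\le x/\sin^2\zeta_0$. Letting $x\downarrow0$ yields $|I(\lambda)|\lesssim1$, and so

$$|\tilde g(\lambda)|\lesssim\sqrt\tau\,e^{-\kappa\tau\psi(\zeta_0)}.$$

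For $c>\pi^2$, the right side is of order $n^{-\rho}\sqrt{\log n}$. The function $\cot x+x/\sin^2x$ decreases to $\pi/2$ on $(0,\pi/2]$. So for $c<\pi^2$, the right side is $\lesssim n^{-\pi/(2\sqrt c)}\sqrt{\log n}\lesssim n^{-1/2-\epsilon}$.

Finally, $|1-t|\le1$ on the support of $\nu$. For $\lambda\le C$, both $1-t\lambda/K$ and $e^{-t\lambda/K}$ lie in the unit disc, and they differ by $O(K^{-2})$. Hence $|g-\tilde g|\lesssim\|\nu\|N/K^2\lesssim\|\nu\|\log^2n/n$, which is negligible in each bound. ∎

**Additional notation.** A square integrable, possibly vector valued statistic has an orthogonal Hoeffding decomposition $F=\sum_{\mathcal I\subseteq\{1,\dots,n\}}F_{\mathcal I}$ (see Efron and Stein, 1981). Here $F_{\mathcal I}$ depends only on $(W_i)_{i\in\mathcal I}$ and has mean zero in each of these arguments. For $\omega\ge1$, define

$$V_j(F):=\sum_{|\mathcal I|=j}\mathbb E\|F_{\mathcal I}\|^2,\qquad\|F\|_{(\omega)}^2:=\sum_j\omega^jV_j(F),\qquad[F]^2:=\sum_jjV_j(F).$$

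The operator $\Pi$ preserves orders and does not increase any $V_j$. If $\omega>1$, then $[F]\lesssim\|F\|_{(\omega)}$.

On the support of $\nu$ we have $|t|^2=\varsigma\operatorname{Re}t$, where $\varsigma=\kappa/h$ for (3.4) and $\varsigma=1$ in case (b). Fix constants $\omega$ and $\delta$ as follows.

- In case (a), $\varsigma<2$. Take $1<\omega<2/\varsigma$ and $\delta=(2-\omega\varsigma)/C$.
- In case (b), take $1<\omega<2-c$ and $\delta=2-\omega>c$.
- For $c>\pi^2$, $\varsigma=2$. Take $\omega=1$ and $\delta=0$.

In Appendices A and B, write $p_i=p(X_i)$, $\tilde e_i=Y_i-\gamma_n(X_i)$ and $M=\mathbb EM_i$, and set

$$s=t/K,\qquad A=I-sG,\qquad\Delta_i=p_ip_i'-G,\qquad\varrho=1-\delta\operatorname{Re}s.$$

A prime denotes transposition without conjugation. Note that $\mathbb E[p_i\tilde e_i]=0$ and $\mathbb E[\tilde e_i^2|X_i]\lesssim1$. The vectors $a$, $\beta$ and $M$ have bounded norms.

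Define $v_N=\bar M$ and $v_{l-1}=(A-s\Delta_l)v_l$. Then $v_l$ depends only on observations after $l$. Iterating $b_i-\beta=(A-s\Delta_i)(b_{i-1}-\beta)+sp_i\tilde e_i$ gives

$$H_t-\mathbb EH_t=(\bar M-M)'\beta+F_t-D_t, \tag{A.3}$$

where

$$F_t:=s\sum_{l=1}^Nv_l'p_l\tilde e_l,\qquad D_t:=v_0'\beta-M'A^N\beta.$$

**Lemma A.2.** *Under Assumptions O, L and M, uniformly on the support of $\nu$:*

*(i) $\|A\|^2\le\varrho$ and $\|v_l\|_{(\omega)}^2\lesssim\varrho^{N-l}$.*

*(ii) $\|F_t\|_{(\omega)}^2\lesssim\log^2n/n$.*

*(iii) For the measure (3.4) and under Assumption S, $\|D_t\|_{(\omega)}^2\lesssim\Lambda_n^2\varrho^N\log^2n/n$. In case (b), $\|D_1\|_{(\omega)}^2\lesssim n^{-1-\epsilon}$.*

*Proof.* (i) For fixed $v\in\mathbb C^k$, Assumption M gives $\mathbb E\|\Delta_lv\|^2\le Kv^*Gv-\|Gv\|^2$. Since $K|s|^2=\varsigma\operatorname{Re}s$ and $\omega\ge1$,

$$\|Av\|^2+\omega|s|^2\mathbb E\|\Delta_lv\|^2\le\|v\|^2-(2-\omega\varsigma)(\operatorname{Re}s)\,v^*Gv\le\varrho\|v\|^2.$$

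Each Hoeffding component $v_{l,\mathcal I}$ of $v_l$ produces two components of $v_{l-1}$. They are $Av_{l,\mathcal I}$, indexed by $\mathcal I$, and $-s\Delta_lv_{l,\mathcal I}$, indexed by $\mathcal I\cup\{l\}$. Therefore $\|v_{l-1}\|_{(\omega)}^2\le\varrho\|v_l\|_{(\omega)}^2$. Also $\|v_N\|_{(\omega)}\lesssim1$, because $\mathbb E\|M_i\|^2\lesssim\operatorname{tr}G\le K\lesssim n-N$.

(ii) Every component of the $l$-th summand of $F_t$ has smallest index $l$, so different summands have disjoint sets of components. For fixed $v$, $\mathbb E|v'p_l\tilde e_l|^2\lesssim\|v\|^2$. Thus $\|F_t\|^2_{(\omega)}\lesssim N|s|^2\lesssim\log^2n/n$.

(iii) In case (b), $D_1$ is $v_0'\beta$ minus its mean. So $\|D_1\|^2_{(\omega)}\lesssim\varrho^N\lesssim n^{-\delta/c}$, and $\delta>c$.

For (3.4), telescoping gives

$$D_t=(\bar M-M)'A^N\beta-s\sum_{l=1}^Nv_l'\Delta_lA^{l-1}\beta. \tag{A.4}$$

For $\lambda\in[1/C,C]$ we have $|1-s\lambda|^2\le1-(2-\varsigma)\lambda\operatorname{Re}s\le\varrho$. For $l\le N$, truncate the polynomial $(1-s\lambda)^l$ at degree $\log^2n$. The error on this interval is at most $\sum_{j>\log^2n}(2C\tau)^j/j!$, which is smaller than every power of $n$. Since $\varrho^N\ge n^{-O(1)}$, Assumptions S and M imply $\|p'A^l\beta\|_\infty\lesssim\Lambda_n\varrho^{l/2}$. Hence, for fixed $v$,

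$$\mathbb E|v'\Delta_lA^{l-1}\beta|^2\le\mathbb E\big[|v'p_l|^2|p_l'A^{l-1}\beta|^2\big]\lesssim\Lambda_n^2\varrho^{l-1}\|v\|^2.$$

Summing as in (ii), the second term of (A.4) contributes $O(N|s|^2\Lambda_n^2\varrho^N)$. By Assumption O, the first contributes $O(\varrho^N/(n-N))$. ∎

The next lemma shows that averaging over permutations removes the excess variance of a single pass.

**Lemma A.3.** *In cases (a) and (b), for any fixed $t_*>0$ and uniformly over $\operatorname{Re}t\ge t_*$,*

$$\big[\Pi F_t-\mathbb E_n[\alpha_n\tilde e]\big]^2\lesssim\frac1{n\log n}.$$

*Proof.* The first order part of $F_t$ is $s\sum_lM'A^{N-l}p_l\tilde e_l$. Since $s\sum_{d<N}A^d=G^{-1}(I-A^N)$, its image under $\Pi$ is $\mathbb E_n[a'(I-A^N)p\tilde e]$. This differs from $\mathbb E_n[\alpha_n\tilde e]$ by a term with variance $\lesssim\varrho^N/n\lesssim n^{-1-\epsilon}$.

For the higher orders, expand $F_t$ into the terms

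$$\pm s^r\,v'A^{d_r}\Delta_{i_r}A^{d_{r-1}}\cdots\Delta_{i_2}A^{d_1}p_{i_1}\tilde e_{i_1},\qquad i_1<\dots<i_r\le N.$$

The gaps $d_r=N-i_r$ and $d_q=i_{q+1}-i_q-1$ determine the indices. Either $v=M$ and the term has order $r$, or $v=(M_i-M)/(n-N)$ for some $i>N$ and it has order $r+1$. Each term has mean zero in each of its arguments.

We bound $L^2$ norms by successive conditioning. Each $\Delta$ contributes a factor $O(\sqrt K)$. The vectors $(M_i-M)/(n-N)$ contribute $O(\sqrt K)$ in total. Summing over one gap contributes

$$|s|\sum_{d\ge0}\varrho^{d/2}\le\frac{2|t|}{\delta\operatorname{Re}t}\lesssim1.$$

So the $L^2$ norms of all terms of order $j$ sum to at most $C_1^jK^{(j-1)/2}$, for a constant $C_1$.

Applying $\Pi$ to one such term gives an average of $\binom nj$ orthogonal terms, none with larger norm than the original. As $\binom nj\ge(n/j)^j$,

$$V_j(\Pi F_t)\le\binom nj^{-1}C_1^{2j}K^{j-1}\le\frac1K\left(\frac{C_2\,j}{\log n}\right)^j.$$

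The sum of $jV_j(\Pi F_t)$ over $2\le j\le\sqrt{\log n}$ is therefore $\lesssim1/(K\log^2n)\asymp1/(n\log n)$. By Lemma A.2(ii), the remaining orders contribute

$$\lesssim\frac{\log^2n}{n}\max_{j>\sqrt{\log n}}j\omega^{-j}=o\Big(\frac1{n\log n}\Big).\qquad∎$$

## B Proofs of the upper bounds

**Proof of Theorem 4.1.** Put $B_n=\mathbb E\hat\theta-\theta_0$. Let $f_1,\dots,f_k$ be the orthonormal basis of $\Theta_n$ given by the eigenvectors of $G$, with eigenvalues $\lambda_j$. By (3.3),

$$-B_n=\mathbb E[(\alpha_0-\alpha_n)u]+\sum_jg(\lambda_j)\,\mathbb E[\alpha_0f_j]\,\mathbb E[\gamma_0f_j].$$

Split the sum at $\lambda_j=1$ and apply Cauchy–Schwarz:

$$|B_n|\le\Big(1+\sup_{[0,1]}|g|\Big)\mathbf r_\alpha\mathbf r_\gamma+C^2\sup_{[1,C]}|g|. \tag{B.1}$$

In case (a), Lemma A.1 gives the stated bound on $B_n$. In case (b), it follows from $0\le g(\lambda)\le e^{-\tau\lambda}$.

Since $\Pi\bar M'\beta=\mathbb E_n[m(X,\gamma_n)]$, (A.3) gives

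$$R_n=\int R^t\,\nu(dt),\qquad R^t:=\Pi F_t-\mathbb E_n[\alpha_n\tilde e]-\Pi D_t.$$

If $\operatorname{Re}t\ge t_*$, then $\varrho^N\lesssim n^{-\epsilon}$, and Lemmas A.2 and A.3 give $[R^t]^2\lesssim1/(n\log n)$. This covers case (b). In case (a), the remaining steps have $|\nu|$-mass $O(n^{-\epsilon})$ and satisfy $[R^t]^2\lesssim\Lambda_n^2\log^2n/n$. As $R_n$ has mean zero, Minkowski's inequality yields

$$\mathbb ER_n^2\le[R_n]^2\lesssim\frac1{n\log n}. \tag{B.2}$$

For (4.2), it remains to verify the Lindeberg condition for $\phi_n$. We have

$$n^{-1/2}\mathbb E|\alpha_n\tilde e|^3\lesssim n^{-1/2}\|\alpha_n\|_\infty\lesssim\xi_k/\sqrt n\to0.$$

Also $m(X,\gamma_n)=m(X,\gamma_0)-m(X,u)$. The first term has a uniformly integrable square, and the second tends to zero in $L^2$. So each summand of $\phi_n$ satisfies the Lindeberg condition, and hence so does $\phi_n$. ∎

**Proof of Corollary 4.1.** The proof of (B.2) is unchanged if one observation is removed from the evaluation block. Let $R_{(i)}$ be the remainder of $\hat\theta_{(i)}$. By symmetry and orthogonality,

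$$\mathbb E(R_{(1)}-R_{(2)})^2=\frac{2[R_{(1)}]^2}{n-1}.$$

It follows that

$$\mathbb E\Big[(n-1)\sum_i(R_{(i)}-\bar R)^2\Big]=(n-1)[R_{(1)}]^2\to0.$$

The jackknife formula applied to the linear part gives the sample variance of $\phi_n$. Under the Lindeberg condition, this is $\sigma_n^2+o_p(1)$. The triangle inequality in $\mathbb R^n$ proves the first claim. The second follows from $\|\phi_n-\phi\|_2\lesssim\mathbf r_\gamma+\mathbf r_\alpha+\|\alpha_0u\|_2$. ∎

**Proof of Corollary 4.2.** The weights do not depend on the outcomes, so we may choose the outcomes freely. With $Y_i=p_i'b$ we have $H_1=(\bar M-v_0)'b$ for every $b$. Thus $\mathbb E_n[wp-m(X,p)]=-\Pi v_0$, and Lemma A.2(i) gives the first bound.

Next let the $Y_i$ be random signs independent of the covariates. Then $R_n=\mathbb E_n[(w-\alpha_n)Y]$, so $n\mathbb ER_n^2=\mathbb E\,\mathbb E_n[(w-\alpha_n)^2]$. Apply (B.2). ∎

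**Proof of Theorem 5.1.** By (B.1) and Lemma A.1(ii), the bias is $\lesssim\mathbf r_\alpha\mathbf r_\gamma+n^{-\rho}\sqrt{\log n}$. By (A.3) and Lemma A.2, $\|H_t-\mathbb EH_t\|_2\lesssim\Lambda_n\log n/\sqrt n$. Multiplying by the bound on $\|\nu\|$ gives (5.1). This argument does not use the averaging by $\Pi$. ∎

**Random permutations.** Using $L$ random permutations adds an error with mean square at most $L^{-1}\operatorname{Var}(\int H_t\,d\nu)$. In cases (a) and (b), Lemmas A.1 and A.2 bound this by a multiple of $\log^2n/(Ln)$. For $c>\pi^2$, the variance was bounded in the preceding proof. This proves the claim in Section 3.2.

## C Proof of the lower bound

In this appendix $c>\pi^2$, we reset $\tau:=(\log n+3)/c$, and $P_l(\mu):=e^{-\mu}\mu^l/l!$. Constants may depend on $c$ and $\eta$.

The first lemma builds a signed mixture of Poisson laws, all with mean at least $\tau$, that nearly vanishes at every count except zero.

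**Lemma C.1.** *Let $0<\eta<1$. There are a probability measure $\varpi$, real functions $\mu_1,\mu_2,\chi$ on its support, and $\delta_n\asymp\sqrt\tau\,n^{-\rho}$, with*

$$\tau\le\mu_1\lesssim\tau,\qquad\tfrac14(c-\pi^2)\tau\le\mu_2\lesssim\tau,\qquad|\chi|\le1,$$

*such that $d_l:=\int P_l(\mu_1)\chi\,d\varpi$ and $q_l:=\int P_l(\mu_2)\,d\varpi$ satisfy, uniformly in $l\ge0$,*

$$|d_l-\delta_n1\{l=0\}|\lesssim\sqrt\tau\,n^{-1/2+\eta/4}q_l+\varepsilon_l, \tag{C.1}$$

*where $\varepsilon_l\ge0$ and $\sum_l(\tau+l)\varepsilon_l\lesssim n^{-2}$.*

*Proof.* With $\psi$ as in Section 3, define

$$z(\zeta):=-\zeta^2\psi'(\zeta)=\zeta^2\Big(\frac1{\sin^2\zeta}-\frac c{\pi^2}\Big),$$

$$\Phi(\zeta):=\pi(\zeta\psi(\zeta))'=\pi\Big(\cot\zeta-\frac\zeta{\sin^2\zeta}+\frac{2c\zeta}{\pi^2}\Big).$$

Both are holomorphic for $|\operatorname{Re}\zeta|<\pi$. Moreover $z(\zeta_0)=0$, and $\Phi(\zeta_0)=c\rho$ by (A.1).

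On the line $\zeta=\mathrm iy$, we have $\operatorname{Re}\Phi=0$ and

$$z=\frac{y^2}{\sinh^2y}+\frac{cy^2}{\pi^2}\ge1,$$

because $y^2/\sinh^2y\ge1-\tanh^2y\ge1-y^2$.

On the line $\zeta=\pi/2+\mathrm iy$, we have $z=-\zeta^2R$ with $R=c/\pi^2-\cosh^{-2}y>0$. Hence

$$|z|\ge\frac{c-\pi^2}4,\qquad|z|-\operatorname{Re}z=\frac{\pi^2R}2,\qquad\operatorname{Re}\Phi=\frac{\pi^2R}2+\frac c2.$$

On this second line, therefore,

$$|P_l(\tau z)e^{-\tau\Phi}|=e^{-c\tau/2}P_l(\tau|z|). \tag{C.2}$$

Put $\mu_1(y)=\tau z(\mathrm iy)$ and $\mu_2(y)=\tau|z(\pi/2+\mathrm iy)|$. Both are $\lesssim\tau(1+y^2)$. Define

$$F(\zeta):=\frac{\exp\{-\tau\Phi(\zeta)+\eta\tau(\zeta^2-\zeta_0^2)\}}{2\pi(\zeta-\zeta_0)}.$$

Apply the residue theorem to $P_l(\tau z)F$ on the strip $0\le\operatorname{Re}\zeta\le\pi/2$. The horizontal sides vanish in the limit, since $\operatorname{Re}\Phi$ and $P_l(\tau z)$ are bounded on the strip. We obtain

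$$-\int P_l(\mu_1(y))F(\mathrm iy)\,dy=e^{-c\tau\rho}1\{l=0\}-\int\big(P_l(\tau z)F\big)(\tfrac\pi2+\mathrm iy)\,dy. \tag{C.3}$$

By (C.2) and $\pi^2<c$, the last integrand has modulus

$$\lesssim n^{-1/2+\eta/4}P_l(\mu_2(y))\,e^{-\eta\tau y^2}.$$

Let $\chi(y)=-e^{\eta\tau y^2}\operatorname{Re}F(\mathrm iy)$. Then $|\chi|\le e^{-\eta\tau\zeta_0^2}/(2\pi\zeta_0)\le1$. Let $\varpi$ have density $D^{-1}e^{-\eta\tau y^2}$ on $\{y^2\le3c/\eta\}$, where $D\asymp\tau^{-1/2}$.

Taking real parts in (C.3) and dividing by $D$ gives (C.1), with $\delta_n=e^{-c\tau\rho}/D$ and

$$\varepsilon_l=D^{-1}\int_{y^2>3c/\eta}\{P_l(\mu_1)+P_l(\mu_2)\}e^{-\eta\tau y^2}dy.$$

The bound on $\varepsilon_l$ follows from $\sum_l(\tau+l)P_l(\mu)=\tau+\mu$ and $e^{-3c\tau}\le n^{-3}$. ∎

**Proof of Theorem 5.2.** For $\mathcal P_n$, put $\rho_*=\rho$ and $\tilde\mu=\mu_2$. For $\mathcal P_n^1$, put $\rho_*=\rho_1$ and $\tilde\mu=\max(\mu_2,\tau)$. Decreasing $\eta$ strengthens the claim, so we may assume $\rho_*+\eta<1/2$.

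Let $\tilde q_l=\int P_l(\tilde\mu)\,d\varpi$. By Cauchy–Schwarz and the lower bound on $\mu_2$,

$$\sum_l\frac{q_l^2}{\tilde q_l}\le\int\sum_l\frac{P_l(\mu_2)^2}{P_l(\tilde\mu)}\,d\varpi=\int e^{(\tilde\mu-\mu_2)^2/\tilde\mu}\,d\varpi\lesssim n^{2(\rho_*-\rho)}. \tag{C.4}$$

*Step 1: two priors.* Let $\upsilon=1/\log n$ and $a_n=n^{-(\rho_*-\rho)-\eta/2}$. Under prior $\iota\in\{0,1\}$, draw pairs $(\mu^{(j)},\gamma^{(j)})$ independently across strata. For each stratum, first draw $y\sim\varpi$, and then proceed as follows.

- With probability $\upsilon$, set $\mu^{(j)}=\tilde\mu(y)$ and $\gamma^{(j)}=0$. Call such a stratum inactive.
- Otherwise set $\mu^{(j)}=\mu_1(y)$, and let $\gamma^{(j)}=\pm\upsilon$ with probabilities $\{1\pm\iota a_n\chi(y)\}/2$.

With $S=\sum_j(\tau+\mu^{(j)})$, define a law in Example 2.1 by

$$\mathbb P(J=j,T=1)=\mu^{(j)}/S,\qquad\mathbb P(J=j,T=0)=\tau/S,$$

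and let $Y^*\in\{-1,1\}$ have mean $\gamma^{(j)}$ in stratum $j$.

The law of $\mu^{(j)}$ is the same under both priors. Take

$$k=\big\lceil n(1+2\upsilon)/\mathbb E(\tau+\mu^{(1)})\big\rceil\asymp n/\log n.$$

Since $\operatorname{Var}S\lesssim n\log n$, wpa1

$$n(1+\upsilon)\le S\le n(1+3\upsilon)=K\tau. \tag{C.5}$$

On this event, $G_{jj}\in[\mu^{(j)}/\tau,2\mu^{(j)}/\tau]$. So the eigenvalue and overlap bounds hold for a constant $C$, and overlap gives Assumption O. Assumption S holds with $\Lambda_n=1$, because $G$ is diagonal and $|\gamma^{(j)}|\le1$.

Active strata have $G_{jj}\ge1$, so $\mathbf r_\gamma=0$. At most $2\upsilon k$ strata are inactive wpa1, so $\mathbf r_\alpha^2\lesssim\upsilon$. When $\tilde\mu\ge\tau$, we also have $G\succeq I$. Both priors therefore give probability tending to one to the required class.

*Step 2: separation.* We have $\theta_0=U/S$ with $U=\sum_j(\tau+\mu^{(j)})\gamma^{(j)}$. Its variance is $\lesssim k\tau^2\upsilon^2\lesssim n$. By (C.1) and $\rho+\eta<1/2$,

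$$\mathbb E_\iota U=\iota k(1-\upsilon)\upsilon a_n\sum_l(\tau+l)d_l=\iota k\upsilon a_n\tau\delta_n(1+o(1)).$$

Put $\vartheta_n=k\upsilon a_n\tau\delta_n/n$. Then $\vartheta_n\gg n^{-\rho_*-\eta}\gg n^{-1/2}$, and $\theta_0/\vartheta_n\to\iota$ in probability under prior $\iota$.

*Step 3: indistinguishability.* Suppose the sample size is Poisson with mean $S$. Under either prior, the records of different strata are then iid. Nonrespondent counts are independent Poisson variables with mean $\tau$ and carry no information.

Let $L_\iota$ be the probability that a stratum has $l$ respondents with given outcomes $y_1,\dots,y_l$. Then $L_0\ge2^{-l}\upsilon\tilde q_l$, and

$$L_1-L_0=2^{-l-1}(1-\upsilon)a_nd_l\Big\{\prod_{i\le l}(1+\upsilon y_i)-\prod_{i\le l}(1-\upsilon y_i)\Big\}.$$

This difference vanishes at $l=0$. For a large constant $C_3$, counts above $C_3\log n$ have probability $O(n^{-2})$ under both priors. For smaller counts, the products are bounded.

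If $|L_1-L_0|\le x_1+x_2$ with $x_1,x_2\ge0$, then

$$(\sqrt{L_1}-\sqrt{L_0})^2\le4x_1^2/L_0+2x_2.$$

Apply this with the two terms of (C.1), and use (C.4). The squared Hellinger distance for one stratum is

$$\lesssim\frac{a_n^2\,\tau\,n^{-1+\eta/2}}{\upsilon}\sum_l\frac{q_l^2}{\tilde q_l}+n^{-2}\lesssim n^{-1-\eta/2}\log^2n.$$

Squared Hellinger distance is subadditive over the $k\le n$ strata. Hence the total variation distance between the two mixtures tends to zero.

*Step 4: conclusion.* By (C.5), the Poisson sample has at least $n$ observations wpa1. Apply any estimator $\check\theta$ to the first $n$ of them, and decide $\iota=1$ when $\check\theta>\vartheta_n/2$. By Steps 1 and 2, the two error probabilities of this test sum to at most

$$2\sup_{\mathbb P}\mathbb P\big(|\check\theta-\theta_0|\ge n^{-\rho_*-\eta}\big)+o(1).$$

By Step 3, they sum to at least $1-o(1)$. ∎
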